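# A Short Proof That Variational Bayes Optima Are Differentiable in the Stick-Breaking Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inferences from a Dirichlet process mixture can depend on the stick-breaking prior, and an inexpensive way to measure this dependence is to differentiate a variational Bayes fit. Giordano, Liu, Jordan, and Broderick showed that the variational optimum is continuously differentiable in the concentration parameter, and continuously Fréchet differentiable in bounded perturbations of the log prior. We derive both results from one exact formula for the difference between two optima. The proof needs no implicit function theorem and no criterion for differentiability in Banach spaces. It applies to general variational families, and in the stick-breaking model it treats both kinds of perturbation in a single norm.

## 1 Introduction

An analyst who clusters data with a Dirichlet process mixture must choose a concentration parameter and, implicitly, a shape for the stick-breaking density. Several choices are usually defensible, and refitting the model under each of them is costly. When the posterior is approximated by variational Bayes (VB), one can fit once and extrapolate the optimal variational parameters linearly in the prior.

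Giordano, Liu, Jordan, and Broderick (2023), henceforth GLJB, supplied the theory for this extrapolation. Their Theorem 1 gives the derivative of the optimum along a path of priors. Their Theorem 2 gives continuous Fréchet differentiability, so that the extrapolation is accurate uniformly over a small ball of priors.

This paper gives a shorter proof of both theorems. It has three steps: (1) the objective remains strongly convex near the original optimum, so the perturbed optimum exists and is unique; (2) the objective is affine in the log prior, so subtracting two first-order conditions writes the change in the optimum *exactly* as a linear operator applied to the change in the log prior; and (3) one bound on the perturbation shows that this operator varies continuously, which gives continuous Fréchet differentiability. A weighted supremum norm makes a change of concentration parameter one more direction in the same space, so it needs no separate argument.

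Section 2 compares the proof with earlier work, and Section 3 fixes the model. Sections 4 and 5 state the two theorems and reduce them to a general result, which is proved in Appendix A. Appendix B, on which neither theorem depends, treats log priors that are nonlinear in a hyperparameter.

## 2 Related Work

Multiplicative prior perturbations were studied for exact posteriors by Gustafson (1996). Giordano et al. (2018) obtained the VB sensitivity formula for finite-dimensional hyperparameters, taking smoothness of the perturbed objective as a hypothesis. The theorems proved here are due to GLJB, apart from the extension to a weighted norm, and theirs is the only earlier proof we know. We use the numbering of arXiv:1810.06587.

GLJB apply a finite-dimensional implicit function theorem for their Theorem 1 and a Banach-space one for their Theorem 2. They verify the hypotheses in five lemmas (their Lemmas 2–5 and 7). The longest, Lemma 5, proves operator-norm continuity of two partial derivatives of the first-order condition. It then invokes criteria that pass from directional to Fréchet derivatives and from partial to joint derivatives. We use none of these results, and we never need joint differentiability of the first-order condition. The continuity that we do need follows from a Hessian bound and the mean value inequality.

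The individual devices are classical. Localizing a perturbed minimizer by strong convexity is standard; see Bonnans and Shapiro (2000) or Spokoiny (2025). Giordano et al. (2019), building on Clarke (1983), average the Hessian along a segment to bound the error of the infinitesimal jackknife, under a Lipschitz condition on the Hessian. Deducing differentiability from a continuous slope is Carathéodory's idea (Kuhn, 1991). It is familiar from proofs of the inverse function theorem, and Arora et al. (2021) use it for fixed points depending on a parameter. Our contribution is to show that, for an objective affine in the log prior, these devices give GLJB's theorems directly and without additional smoothness.

## 3 The Model and Its Variational Objective

### 3.1 Stick-breaking weights

The mixture weights are $\pi_k=\nu_k\prod_{j<k}(1-\nu_j)$. The sticks $\nu_k$ are independent with a density $\mathcal P_0$ that is positive almost everywhere on $(0,1)$. The Dirichlet process has $\mathcal P_0=\mathrm{Beta}(1,\alpha_0)$. After truncation to $K$ components, let $\zeta$ consist of $\nu_1,\dots,\nu_{K-1}$, the component parameters, and the cluster assignments.

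### 3.2 The perturbed objective

We use GLJB's mean-field family $\mathcal Q(\zeta\mid\eta)$, with $\eta\in\Omega_\eta\subseteq\mathbb R^D$. Under the factor $\mathcal Q_k$ for the $k$th stick, $\operatorname{logit}\nu_k$ is normal, with mean $m_k(\eta)$ and standard deviation $\sigma_k(\eta)>0$ that are $C^2$ in $\eta$. The remaining factors are regular exponential families, about which we use only that their scores have mean zero.

Throughout, $\nabla$ acts on $\eta$, and $|\cdot|$ is the Euclidean norm or the induced matrix norm. Write $\mathcal S=\nabla\log\mathcal Q$ and $\mathcal S_k=\nabla\log\mathcal Q_k$.

Let $\mathrm{KL}(\eta)$ be the VB objective under $\mathcal P_0$. Replace $\mathcal P_0$ by the density proportional to $\mathcal P_0e^{\phi}$. As in GLJB's Definition 2, the objective becomes, up to a constant,

$$
\mathrm{KL}(\eta,\phi)=\mathrm{KL}(\eta)-f_\phi(\eta),
\qquad
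f_\phi(\eta)=\sum_{k<K}\mathbb E_{\mathcal Q_k(\nu\mid\eta)}[\phi(\nu)].
\tag{1}
$$

## 4 Local Sensitivity of the Optimum

**One norm for both perturbations.** Moving the concentration parameter from $\alpha_0$ to $\alpha$ corresponds to the unbounded function $\phi(\nu)=(\alpha-\alpha_0)\log(1-\nu)$. To accommodate it, put

$$
\|\phi\|_w=\operatorname*{ess\,sup}_{\nu}\frac{|\phi(\nu)|}{w(\nu)},
\qquad w(\nu)=1+|\operatorname{logit}\nu|.
$$

Then $\|\phi\|_w\le\|\phi\|_\infty$. Also $\|\log(1-\nu)\|_w\le1$, because $|\log(1-\nu)|=\log(1+e^u)\le1+|u|$ for $u=\operatorname{logit}\nu$.

**The derivative along a path.** Our only hypothesis is GLJB's Assumption 1.

**Assumption 1.** The point $\hat\eta$ is a local minimizer of $\mathrm{KL}$ in the interior of $\Omega_\eta$, the function $\mathrm{KL}$ is $C^2$ near $\hat\eta$, and $\hat H=\nabla^2\mathrm{KL}(\hat\eta)$ is nonsingular.

This assumption says nothing about distant minima, so the optimum is understood locally, as it is in GLJB's proofs. We let $\hat\eta(\phi)$ be the minimizer of (1) over a fixed, sufficiently small closed ball about $\hat\eta$. For small $\phi$ it will be the only critical point in that ball, so it is the same point that GLJB study.

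**Theorem 1.** *Let Assumption 1 hold. Either let $\rho$ satisfy $\|\rho\|_\infty<\infty$, or let $\rho(\nu)=\log(1-\nu)$ and $\varepsilon=\alpha-\alpha_0$. Then $\varepsilon\mapsto\hat\eta(\varepsilon\rho)$ is well defined and continuously differentiable near zero, and*

$$
\frac{d\hat\eta(\varepsilon\rho)}{d\varepsilon}\bigg|_{0}=\hat H^{-1}\hat J,
\qquad
\hat J=\nabla f_\rho(\hat\eta)
=\mathbb E_{\mathcal Q(\zeta\mid\hat\eta)}\Big[\mathcal S(\zeta\mid\hat\eta)\sum_{k<K}\rho(\nu_k)\Big].
\tag{2}
$$

*Proof.* By Lemma 2 of Appendix A.3, Theorem 3 of Appendix A.2 applies with the norm $\|\cdot\|_w$. In both cases $\|\rho\|_w<\infty$, so we may restrict its conclusion to the line through $\rho$. This gives the derivative $\hat H^{-1}\nabla f_\rho(\hat\eta)$, with $\nabla f_\rho(\hat\eta)=\sum_k\mathbb E[\mathcal S_k\,\rho(\nu_k)]$. We may replace $\mathcal S_k$ by $\mathcal S$, since $\mathcal S-\mathcal S_k$ has mean zero and is independent of $\nu_k$. ∎

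**The sign.** GLJB print $-\hat H^{-1}\hat J$ with the same $\hat J$. This is a sign slip: the perturbation is subtracted in their objective but added in their first-order condition. The sign in (2) agrees with Giordano et al. (2018, Theorem 2), and the same correction applies to the influence function below.

## 5 Fréchet Differentiability and the Influence Function

**Uniformity over perturbations.** A map $F$ between normed spaces is *Fréchet differentiable* at $\phi$ if $F(\psi)-F(\phi)=F'(\phi)(\psi-\phi)+o(\|\psi-\phi\|)$ for a bounded linear operator $F'(\phi)$. It is *continuously* Fréchet differentiable if $F'$ is continuous in operator norm.

**Theorem 2.** *Let Assumption 1 hold, and let $\|\cdot\|$ be either $\|\cdot\|_\infty$ or $\|\cdot\|_w$. For some $\delta>0$, the map $\phi\mapsto\hat\eta(\phi)$ is well defined and continuously Fréchet differentiable on $\{\|\phi\|<\delta\}$. Its derivative at zero is*

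$$
\phi\mapsto\hat H^{-1}\sum_{k<K}\int_0^1\mathcal S_k(\nu\mid\hat\eta)\,\mathcal Q_k(\nu\mid\hat\eta)\,\phi(\nu)\,d\nu .
$$

*Proof.* Apply Theorem 3, whose hypothesis is checked for both norms in Lemma 2. Changing variables from $\operatorname{logit}\nu$ to $\nu$ gives the displayed form, since the Jacobian does not involve $\eta$. ∎

The case $\|\cdot\|_\infty$ is GLJB's Theorem 2. The case $\|\cdot\|_w$ also lets the concentration parameter and the shape of the density vary together.

**Quantities of interest.** The chain rule now yields GLJB's influence function.

**Corollary 1.** *Let Assumption 1 hold, let $g$ be real valued and $C^1$ near $\hat\eta$, and let $\|\phi\|_w<\infty$. Then*

$$
\frac{d\,g(\hat\eta(t\phi))}{dt}\bigg|_0=\int_0^1\Psi(\nu)\phi(\nu)\,d\nu,
\qquad
\Psi=\nabla g(\hat\eta)^{T}\hat H^{-1}\sum_{k<K}\mathcal S_k(\cdot\mid\hat\eta)\,\mathcal Q_k(\cdot\mid\hat\eta).
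$$

## 6 Conclusion

Differentiability of the VB optimum comes from two features of the problem. The fit is a nondegenerate minimum, so convexity supplies the perturbed fit. The log prior enters the objective linearly, so the difference of two fits has an exact linear factorization. The variational family enters only through the bound (4) below, which is all that must be checked to carry the argument to another model.

## Appendix A: General Results and Proofs

### A.1 An exact formula for the change in the optimum

Let $\mathrm{KL}$ be any function satisfying Assumption 1. Since $\hat\eta$ is an interior minimizer, $\nabla\mathrm{KL}(\hat\eta)=0$ and the nonsingular matrix $\hat H$ is positive definite. Fix $\lambda>0$ and a closed ball $B$ about $\hat\eta$, of radius $r\le1$, on which $\nabla^2\mathrm{KL}\succeq2\lambda I$. The radius may be taken as small as we wish.

Call a function $f$ *small* if it is $C^2$ near $B$, and $|\nabla f|\le\lambda r$ and $|\nabla^2f|\le\lambda r$ on $B$.

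**Lemma 1.** *If $f$ is small, then $\mathrm{KL}-f$ has a unique minimizer $\eta_f$ on $B$. It is interior, and it is the only critical point in $B$. If $h$ is also small, then*

$$
\eta_h-\eta_f=A^{-1}\,\nabla(h-f)(\eta_h),
\qquad
A=\int_0^1\nabla^2(\mathrm{KL}-f)\big(\eta_f+s(\eta_h-\eta_f)\big)\,ds\succeq\lambda I.
\tag{3}
$$

*Proof.* On $B$ we have $\nabla^2(\mathrm{KL}-f)\succeq\lambda I$. So there is a unique minimizer on $B$, and any critical point equals it. On the boundary of $B$, the outward derivative of $\mathrm{KL}$ is at least $2\lambda r$ and that of $f$ is at most $\lambda r$. The minimizer is therefore interior, and hence critical.

Consequently, the gradient of $\mathrm{KL}-f=(\mathrm{KL}-h)+(h-f)$ is $0$ at $\eta_f$ and $\nabla(h-f)(\eta_h)$ at $\eta_h$. By the fundamental theorem of calculus, the difference of these two values is $A(\eta_h-\eta_f)$. ∎

### A.2 Functional perturbations

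Let $\mu$ be a measure on a space of parameters $\theta$, let $w>0$ be measurable, and put $\|\phi\|=\operatorname{ess\,sup}_\mu|\phi|/w$. For a kernel $q(\theta\mid\eta)$, which need not integrate to one, define

$$
f_\phi(\eta)=\int\phi(\theta)\,q(\theta\mid\eta)\,\mu(d\theta),
\qquad
J(\eta)\phi=\int\phi(\theta)\,\nabla q(\theta\mid\eta)\,\mu(d\theta).
$$

**Assumption 2.** For $\eta$ in an open neighborhood $U$ of $\hat\eta$, the kernel $q$ is measurable in $\theta$ and $C^2$ in $\eta$. There is a $\mu$-integrable $M$ such that, for almost every $\theta$, each of $w|q|$, $w|\nabla q|$, and $w|\nabla^2q|$ is at most $M(\theta)$ throughout $U$.

When $w=1$ and $q$ is the variational density, this is GLJB's Assumption 5, and the next result is their Theorem 5.

**Theorem 3.** *Under Assumptions 1 and 2, take $B\subset U$. For some $\delta>0$, the minimizer $\hat\eta(\phi)$ of $\mathrm{KL}-f_\phi$ on $B$ is unique and continuously Fréchet differentiable on $\{\|\phi\|<\delta\}$. Its derivative at zero is $\hat H^{-1}J(\hat\eta)$.*

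*Proof.* Fix $C>\int M\,d\mu$. The integrand $\phi q$ and its first two derivatives in $\eta$ are continuous in $\eta$ and dominated by $\|\phi\|M$. By dominated convergence (Billingsley, 1986, Theorem 16.8), $f_\phi$ is therefore $C^2$ on $U$ and may be differentiated under the integral. Thus $\nabla f_\phi(\eta)=J(\eta)\phi$, and

$$
|\nabla f_\phi|\le C\|\phi\|,
\qquad
|\nabla^2f_\phi|\le C\|\phi\|
\qquad\text{on }U.
\tag{4}
$$

Take $\delta=\lambda r/C$. If $\|\phi\|,\|\psi\|<\delta$, then $f_\phi$ and $f_\psi$ are small. Since $f_\psi-f_\phi=f_{\psi-\phi}$, Lemma 1 gives

$$
\hat\eta(\psi)-\hat\eta(\phi)=L(\phi,\psi)\,(\psi-\phi),
\qquad
L(\phi,\psi)=A^{-1}J(\hat\eta(\psi)).
\tag{5}
$$

The first bound in (4) gives $\|L\|_{\mathrm{op}}\le C/\lambda$, so $\hat\eta(\cdot)$ is Lipschitz.

The second bound in (4) has two consequences. By the mean value inequality, $J$ is $C$-Lipschitz on $B$ in operator norm. By linearity, $\nabla^2f_\phi(\eta)$ is $C$-Lipschitz in $\phi$ for every $\eta$, and hence jointly continuous in $(\eta,\phi)$. Therefore $J(\hat\eta(\psi))$ and $A$ are continuous in $(\phi,\psi)$, and so is $L$, in operator norm.

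Now (5) gives

$$
\hat\eta(\psi)-\hat\eta(\phi)=L(\phi,\phi)(\psi-\phi)+o(\|\psi-\phi\|).
$$

So the Fréchet derivative is $L(\phi,\phi)$. It is continuous in $\phi$, and it equals $\hat H^{-1}J(\hat\eta)$ at $\phi=0$. ∎

### A.3 Logit-normal sticks

In the coordinate $u=\operatorname{logit}\nu$, with $\mu$ the Lebesgue measure on $\mathbb R$, the function $f_\phi$ of (1) has the kernel

$$
q(u\mid\eta)=\sum_{k<K}\mathcal N\big(u\mid m_k(\eta),\sigma_k(\eta)^2\big).
$$

**Lemma 2.** *This kernel satisfies Assumption 2 with $w=1+|u|$, and hence also with $w=1$.*

*Proof.* On a small ball $U$ about $\hat\eta$, the functions $m_k$, $\sigma_k$, $1/\sigma_k$ and their first two derivatives are bounded. Each $\eta$-derivative of order at most two of a summand is therefore that summand times a polynomial in $u$, of degree at most four and with bounded coefficients. Since $(u-m_k)^2\ge u^2/2-m_k^2$, we can take $M(u)=c_1(1+|u|)^5e^{-c_2u^2}$ for suitable $c_1,c_2>0$. ∎

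This completes the proofs of Theorems 1 and 2.

## Appendix B: Nonlinear Parametric Perturbations

Lemma 1 also gives GLJB's general parametric result, their Theorem 4. Let $\tilde{\mathcal Q}(\theta\mid\eta)$ and $\tilde{\mathcal P}(\theta\mid t)$ be unnormalized variational and prior densities, with $\log\tilde{\mathcal Q}$ of class $C^2$ in $\eta$ and $\log\tilde{\mathcal P}$ of class $C^1$ in $t$. Put

$$
Z(\eta)=\int\tilde{\mathcal Q}\,d\mu,
\qquad
N(\eta,t)=\int\tilde{\mathcal Q}\log\tilde{\mathcal P}\,d\mu,
\qquad
f_t(\eta)=\frac{N(\eta,t)-N(\eta,0)}{Z(\eta)}.
$$

**Assumption 3.** Near $(\hat\eta,0)$, the functions $N$ and $Z$ and their derivatives $\nabla$, $\nabla^2$, $\partial_t$, and $\partial_t\nabla$ are continuous, and these derivatives may be taken under the integral.

This is GLJB's Assumption 2 in the form in which their proof uses it. Their wording mentions only the exchange of derivative and integral, but Example 1 shows that continuity must be understood as well.

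**Theorem 4.** *Under Assumptions 1 and 3, for $B$ sufficiently small, the minimizer $\hat\eta(t)$ of $\mathrm{KL}-f_t$ on $B$ is unique and $C^1$ near $t=0$. Moreover, $\hat\eta'(0)=\hat H^{-1}\,\mathbb E_{\mathcal Q(\theta\mid\hat\eta)}[\mathcal S\rho]$, where $\rho=\partial_t\log\tilde{\mathcal P}|_{t=0}$.*

*Proof.* By the quotient rule, $\nabla f_t$, $\nabla^2f_t$, and $G(\eta,t)=\partial_t\nabla f_t(\eta)$ are jointly continuous, and

$$
G(\hat\eta,0)=\mathbb E[\rho\,\nabla\log\tilde{\mathcal Q}]-\mathbb E[\rho]\,\mathbb E[\nabla\log\tilde{\mathcal Q}]=\mathbb E[\mathcal S\rho].
$$

Since $f_0=0$ and $B$ is compact, $f_t$ is small for $t$ near zero. For $t$ and $t'$ near zero, Lemma 1 gives

$$
\hat\eta(t')-\hat\eta(t)=L(t,t')(t'-t),
\qquad
L(t,t')=A^{-1}\int_0^1G\big(\hat\eta(t'),\,t+s(t'-t)\big)\,ds.
$$

The slope $L$ is bounded, so $\hat\eta(\cdot)$ is continuous, and hence $L$ is continuous. Thus $\hat\eta'(t)=L(t,t)$ is continuous, with $L(0,0)=\hat H^{-1}G(\hat\eta,0)$. ∎

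**Example 1.** For $n\ge1$, choose a smooth $b_n$ supported in $(1/(n+1),1/n)$, with $|b_n|\le2^{-n}$ and $\max b_n'=1$. Put $b=\sum_nb_n$. On the nonzero integers, with counting measure and $|\eta|<1$, let

$$
\tilde{\mathcal Q}(\pm n\mid\eta)=2^{-n-1}(1\pm\eta),
\qquad
\log\tilde{\mathcal P}(\pm n\mid t)=-n\pm2^nb_n(t).
$$

Then $Z=1$ and $N=-2+\eta\,b(t)$, and every derivative in Assumption 3 may be taken term by term. For $\mathrm{KL}(\eta)=\eta^2/2$, however, the optimum is $\hat\eta(t)=b(t)$. Its derivative is $0$ at $t=0$ and equals $1$ at points arbitrarily close to zero, so it is not continuously differentiable there.
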